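# The critical angle of outward rotation: the exact worst-case gain of each Lasserre level, for MAX CUT and other quadratic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An outward rotation by an angle $\gamma$ multiplies the off-diagonal entries of a solution of the basic semidefinite relaxation by $\cos^2\gamma$. We ask how large $\gamma$ must be for every rotated solution to be feasible at level $r$ of the Lasserre hierarchy. We answer this exactly, for every $r$: it is necessary and sufficient that $\cos\gamma\le 1/\lambda_r$, where $\lambda_r$ is the largest zero of the Hermite polynomial $He_{r+1}$.

Consequently, for $\pm1$ quadratic forms with zero diagonal, the supremum of the ratio between the basic relaxation and level $r$ is $\lambda_r^2$. The same constant is exact for the advantage over $1/2$ in weighted MAX CUT. It is also exact for maximizing a quadratic form over an intersection of centered ellipsoids, in both the Putinar and the Schmüdgen hierarchies, and under an operator norm constraint. The main step is a positivity theorem for correlated Gaussians.

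## 1 Introduction

The MAX CUT algorithm of Goemans and Williamson [GW95] replaces $\pm1$ variables by unit vectors. Zwick [Zwi99] showed that, on graphs without very large cuts, it pays to rotate these vectors toward new orthogonal directions before rounding them. The same operation had been used for other problems by Nesterov [Nes98]. Such an *outward rotation* scales down the advantage of the solution over a random assignment by a known factor, and in return makes the solution easier to round.

How much closer to a distribution of cuts does the solution become? No fixed angle below $\pi/2$ turns every solution into such a distribution. For $n$ vectors, that requires $\cos^2\gamma=\Theta(1/\log n)$ [NRT99],[CW04],[AMMN06]. Between vectors and cuts, however, lie the levels of the Lasserre, or sum-of-squares, hierarchy [Las01],[Par00]. It is natural to ask which level a given angle reaches.

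We show that each level has a critical angle below $\pi/2$, independent of $n$, and we determine it. A rotation by $\arccos(1/\sqrt3)\simeq54.7^\circ$ takes every solution into the second level, and no smaller angle does. For the third level the angle is about $64.6^\circ$. For level $r$ its cosine is the reciprocal of the largest zero $\lambda_r$ of $He_{r+1}$.

This determines how much the hierarchy can gain on a single instance. For a $\pm1$ quadratic form with zero diagonal, the second level never improves the basic bound by a factor larger than $3$. For the third level the factor is $3+\sqrt6$, and for the fourth it is $5+\sqrt{10}$. None of these numbers can be lowered, and one instance nearly attains any finite number of them simultaneously.

The constant $\lambda_r^2$ is not special to $\pm1$ variables. We show that it is also the exact answer for homogeneous quadratic objectives under ellipsoid constraints and under operator norm constraints. For the second level, we also find the critical angle as a function of the dimension of the vectors.

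To lift a solution, we treat Gaussian projections of the vectors as the biases of independent coins, although they do not lie in $[-1,1]$. For one vector, Gauss quadrature shows that level $r$ cannot detect this. For two correlated vectors, the corresponding quadrature rule need not exist. Theorem 3.2 shows that the inequalities we need hold nevertheless, with no loss in the constant.

## 2 Outward rotations and the Lasserre hierarchy

Let $v_1,\dots,v_n$ be unit vectors with Gram matrix $Y$. Let $o_1,\dots,o_n$ be orthonormal vectors orthogonal to all of them. Rotating $v_i$ outward by $\gamma_i\in[0,\pi/2]$ gives $v_i'=(\cos\gamma_i)v_i+(\sin\gamma_i)o_i$. When all the angles equal $\gamma$, the new Gram matrix is $(\cos^2\gamma)Y+(\sin^2\gamma)I$.

A *pseudo-expectation of level $r$* is a linear functional $\tilde E$ on real polynomials of degree at most $2r$, such that $\tilde E[1]=1$ and $\tilde E[p^2]\ge0$ whenever $\deg p\le r$. It is *Boolean* if $\tilde E[(x_i^2-1)p]=0$ for all $i$ and all $p$ of degree at most $2r-2$. Let $\mathcal E_r$ be the set of matrices $(\tilde E[x_ix_j])$ of Boolean pseudo-expectations of level $r$. Then $\mathcal E_1\supseteq\mathcal E_2\supseteq\cdots$, and $\mathcal E_1$ is the set of Gram matrices of unit vectors.

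For a quadratic form $Q(x)=\sum_{i,j}Q_{ij}x_ix_j$, with $Q_{ij}=Q_{ji}$, let
$$\mathrm{val}_r(Q)=\max_{Y\in\mathcal E_r}\sum_{i,j}Q_{ij}Y_{ij}.$$

The Hermite polynomials are given by $He_0=1$, $He_1=z$ and $He_{j+1}=zHe_j-jHe_{j-1}$. Let $\lambda_r$ be the largest zero of $He_{r+1}$, and put $\Lambda_r=\lambda_r^2$. Equivalently, $\lambda_r$ is the norm of the symmetric tridiagonal matrix $J_r$ of order $r+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt r$. We have $\Lambda_r<4r$ and $\Lambda_r/4r\to1$. For these and the other classical facts on orthogonal polynomials used below, see [Sze75].

| Level $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Lambda_r$ | $1$ | $3$ | $3+\sqrt6\simeq5.449$ | $5+\sqrt{10}\simeq8.162$ |
| $\arccos(1/\lambda_r)$ | $0$ | $54.7^\circ$ | $64.6^\circ$ | $69.5^\circ$ |

*Figure 1: The first constants and critical angles.*

**Theorem 2.1** *Let $r\ge1$.*

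*(i) If unit vectors $v_1,\dots,v_n$ are rotated outward by angles with $\cos\gamma_i\le1/\lambda_r$, then the resulting Gram matrix is in $\mathcal E_r$.*

*(ii) If $\cos\gamma>1/\lambda_r$, then there is a finite family of unit vectors whose Gram matrix, after rotation by $\gamma$, is not in $\mathcal E_r$.*

**Theorem 2.2** *(i) Every quadratic form $Q$ with zero diagonal satisfies $\mathrm{val}_r(Q)\ge \mathrm{val}_1(Q)/\Lambda_r$ for all $r\ge1$.*

*(ii) For every $r_0\ge1$ and $\eta>0$ there is such a form with $\mathrm{val}_1(Q)>0$ and $\mathrm{val}_r(Q)\le(1+\eta)\,\mathrm{val}_1(Q)/\Lambda_r$ for all $r\le r_0$.*

Rotation by $\gamma$ multiplies the value of a form with zero diagonal by $\cos^2\gamma$. Hence Theorem 2.1(i) implies Theorem 2.2(i), and Theorem 2.2(ii) implies Theorem 2.1(ii). We prove the two remaining statements in Sections 3 and 4.

The closest earlier work concerns lifts of special solutions. Bandeira and Kunisky [BK18] study the structure of $\mathcal E_2$. Mohanty, Raghavendra and Xu [MRX20] give a map from $\mathcal E_1$ to $\mathcal E_2$ whose loss depends on the largest off-diagonal entry, the row norms and the spectral norm of $Y$. Kunisky [Kun20] reaches higher levels under incoherence assumptions, after moving $Y$ slightly toward $I$. The Gaussian moments that we use are among the terms of his construction. These lifts lose very little on suitable matrices, but they give no constant bound on the loss for arbitrary ones. Zeros of orthogonal polynomials are also known to govern a different, measure-based, hierarchy of Lasserre [dKL20].

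## 3 A Gaussian inequality

We begin with one variable. The case $s=0$ of the following lemma is the usual consequence of Gauss–Hermite quadrature. For $s>0$, the polynomial being integrated may have degree $2r+2s$, which is beyond the range in which the rule with $r+1$ nodes is exact.

**Lemma 3.1** *Let $z$ be a standard normal variable and let $0\le s\le r-1$. If $\deg p\le r-1-s$, then*
$$E\big[(\Lambda_r-z^2)^{2s+1}p(z)^2\big]\ge0 .$$

**Proof:** By continuity, it suffices to prove the inequality with $\Lambda_r$ replaced by $\Lambda=\lambda^2$, for an arbitrary $\lambda>\lambda_r$. Write
$$\langle f,h\rangle_a=E[(\Lambda-z^2)^af(z)h(z)].$$
The form $\langle\cdot,\cdot\rangle_{2s}$ is an inner product with an even weight. Let $p_0,p_1,\dots$ be its monic orthogonal polynomials, and let $h_j=\langle p_j,p_j\rangle_{2s}$. Then $p_j$ has the parity of $j$, and
$$zp_j=p_{j+1}+\beta_jp_{j-1},\qquad \beta_j=h_j/h_{j-1}.$$
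The zeros of $p_{j+1}$ are the eigenvalues of the symmetric tridiagonal matrix $T_j$ with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_j}$. Entrywise comparison of nonnegative matrices gives
$$j\le r\ \text{ and }\ \beta_i\le i\text{ for all }i\le j\quad\Longrightarrow\quad\|T_j\|\le\|J_r\|=\lambda_r. \tag{1}$$

We prove the following two statements for $s=0,\dots,r-1$.

- $(A_s)$: The coefficients belonging to $\langle\cdot,\cdot\rangle_{2s}$ satisfy $\beta_j\le j$ for $1\le j\le r-s$.
- $(B_s)$: $\langle p,p\rangle_{2s+1}>0$ for every nonzero $p$ of degree at most $r-1-s$.

Statement $(A_0)$ holds, since in that case $\beta_j=j$.

*$(A_s)$ implies $(B_s)$.* On polynomials of degree at most $r-1-s$, multiplication by $z$ is given in the orthonormal basis by $T_{r-s}$. By (1),
$$\langle p,p\rangle_{2s+1}=\Lambda\langle p,p\rangle_{2s}-\langle zp,zp\rangle_{2s}\ge(\Lambda-\Lambda_r)\langle p,p\rangle_{2s}>0.$$

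*$(B_{s-1})$ implies $(A_s)$.* Let $1\le j\le r-s$, and assume inductively that $\beta_i\le i$ for $i<j$. By (1), all zeros of $p_j$ and $p_{j-1}$ are smaller than $\lambda$. Therefore
$$\kappa=\lambda p_{j-1}(\lambda)/p_j(\lambda)>0.$$
The polynomial $zp_{j-1}-\kappa p_j$ vanishes at $\lambda$ and, by parity, at $-\lambda$. It thus equals $(\Lambda-z^2)w$, where $\deg w\le j-2$, and $w=0$ if $j=1$. Since $\langle p_j,w\rangle_{2s}=0$, statement $(B_{s-1})$ gives
$$\langle p_j,zp_{j-1}\rangle_{2s-1}=\kappa\langle p_j,p_j\rangle_{2s-1}>0 .$$
Now apply the identity $E[zF(z)]=E[F'(z)]$ to $F=(\Lambda-z^2)^{2s}p_jp_{j-1}$. By orthogonality, it reads
$$h_j=j\,h_{j-1}-4s\,\langle p_j,zp_{j-1}\rangle_{2s-1}.$$
Hence $\beta_j<j$. ∎

**Theorem 3.2** *Let $g$ be a standard Gaussian vector in $\mathbb R^N$. Let $B_1,\dots,B_k$ be positive semidefinite matrices of trace at most $1$, and let $q$ be a polynomial with $k+\deg q\le r$. Then*
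$$E\Big[\,q(g)^2\prod_{i=1}^k(\Lambda_r-g^TB_ig)\Big]\ge0 .$$

**Proof:** Assume $k\ge1$. The expectation is affine in each $B_i$, and each $B_i$ is a convex combination of matrices $vv^T$ with $|v|\le1$. We may therefore assume that $B_i=v_iv_i^T$, where $|v_i|\le1$.

Let $m=\lfloor k/2\rfloor$. Increasing $N$ if necessary, choose a subspace $V$ of dimension $2m+1$ that contains $v_1,\dots,v_k$. We can write $g=z\theta+g'$ with three independent parts: $g'$ is the component orthogonal to $V$, the vector $\theta$ is uniform on the unit sphere of $V$, and $z\in\mathbb R$ has density proportional to $z^{2m}e^{-z^2/2}$.

Fix $\theta$ and $g'$, and put $c_i=(v_i\cdot\theta)^2\in[0,1]$. As
$$\Lambda_r-(v_i\cdot g)^2=c_i(\Lambda_r-z^2)+(1-c_i)\Lambda_r,$$
the product is a nonnegative combination of the powers $(\Lambda_r-z^2)^a$, $0\le a\le k$. The conditional expectation is thus a nonnegative combination of the integrals
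$$\int_{\mathbb R}(\Lambda_r-z^2)^a\,p(z)^2e^{-z^2/2}\,dz,\qquad p(z)=z^mq(z\theta+g').$$
For even $a$ the integrand is nonnegative. If $a=2s+1\le k$, then $s+1\le\lceil k/2\rceil$, and so
$$\deg p\le m+r-k=r-\lceil k/2\rceil\le r-1-s.$$
Lemma 3.1 applies. ∎

Theorem 3.2 cannot be proved by replacing the Gaussian with a bounded distribution that has the same moments. Take $r=2$, and suppose that $(X,X')\in[-\sqrt3,\sqrt3]^2$ has the moments, up to degree $4$, of a standard Gaussian pair with correlation $\rho$. Then $E[X^2(3-X^2)]=0$, and likewise for $X'$, so both take values in $\{0,\pm\sqrt3\}$. Hence
$$1+2\rho^2=E[X^2X'^2]=3E|XX'|\ge3\rho,$$
which is false for $1/2<\rho<1$.

The lift follows the rounding procedures of [NRT99] and [CW04], except that the Gaussian projections are never forced into $[-1,1]$.

**Proof of Theorem 2.1(i):** For $y\in\mathbb R^n$, let $E_y[f]$ be obtained by reducing $f$ modulo the relations $x_i^2=1$ and evaluating the resulting multilinear polynomial at $y$. Define
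$$\tilde E[f]=E_g\big[E_y[f]\big],\qquad\text{where } y_i=(\cos\gamma_i)(v_i\cdot g).$$
This functional satisfies $\tilde E[1]=1$ and the Boolean identities, and $\tilde E[x_ix_j]=v_i'\cdot v_j'$.

It remains to check that $\tilde E[p^2]\ge0$ for multilinear $p$ of degree at most $r$. Expand
$$p(x)=\sum_{|T|\le r}\partial_Tp(y)\prod_{i\in T}(x_i-y_i).$$
The functional $E_y$ is multiplicative across distinct variables, and it satisfies $E_y[x_i-y_i]=0$ and $E_y[(x_i-y_i)^2]=1-y_i^2$. Therefore
$$E_y[p^2]=\sum_{|T|\le r}(\partial_Tp(y))^2\prod_{i\in T}(1-y_i^2). \tag{2}$$
Here $\deg\partial_Tp\le r-|T|$. Also, $\Lambda_r(1-y_i^2)=\Lambda_r-(\lambda_r\cos\gamma_i)^2(v_i\cdot g)^2$, and $\lambda_r\cos\gamma_i\le1$. By Theorem 3.2, every term of (2) has nonnegative expectation. ∎

## 4 The angle cannot be reduced

Our instances force the pseudo-moments to be, approximately, those of a Gaussian with a random variance. The next lemma shows that randomizing the variance does not help.

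Fix $r$, write $\Lambda=\Lambda_r$ and $d=r+1$, and let
$$P(z)=\frac{He_d(z)^2}{d!\,(\Lambda-z^2)},\qquad H(\tau)=E[P(\sqrt\tau z)],$$
where $z$ is standard normal. Since $He_d(\pm\lambda_r)=0$, we have $P=(\Lambda-z^2)w^2$ for a polynomial $w$ of degree $r-1$. Thus $P$ is an even polynomial of degree $2r$, and $H$ is a polynomial of degree $r$.

**Lemma 4.1** *For all $\tau\ge0$ we have $H(\tau)\le(1-\tau)/2$.*

**Proof:** Let $\psi_d(\tau)=E[He_d(\sqrt\tau z)^2]/d!$. The multiplication formula
$$He_d(\sqrt\tau z)=\sum_{j\le d/2}\frac{d!}{2^jj!\,(d-2j)!}\,\tau^{d/2-j}(\tau-1)^jHe_{d-2j}(z)$$
and orthogonality give
$$\psi_d(\tau)=\sum_{j\le d/2}\binom d{2j}\binom{2j}j4^{-j}\tau^{d-2j}(1-\tau)^{2j}=\frac1{2\pi}\int_0^{2\pi}\big(\tau+(1-\tau)\cos\varphi\big)^d\,d\varphi .$$
In particular, $\psi_2(\tau)=\tau^2+(1-\tau)^2/2$. The integral shows that $\psi_d\le\psi_2$ on $[0,1]$. The terms $j=0,1$ of the sum show that $\psi_d\ge\psi_2$ on $[1,\infty)$.

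Differentiating the density of $X=\sqrt\tau z$ with respect to $\tau$, we get
$$2\tau^2H'(\tau)=E[(X^2-\tau)P(X)]=(\Lambda-\tau)H(\tau)-\psi_d(\tau).$$
So $D(\tau)=H(\tau)-(1-\tau)/2$ satisfies
$$2\tau^2D'-(\Lambda-\tau)D=\psi_2-\psi_d+\tfrac12(\Lambda-1)(1-\tau).$$
The right-hand side is nonnegative for $\tau\le1$ and nonpositive for $\tau\ge1$. The left-hand side is a positive multiple of the derivative of $\sqrt\tau\,e^{\Lambda/(2\tau)}D(\tau)$, so this function is largest at $\tau=1$. Finally, $D(1)=H(1)=0$, because $P$ is $He_d$ times a polynomial of smaller degree. The case $\tau=0$ follows by continuity. ∎

Call a pseudo-expectation of level $r$ in variables $y_u$ a *box* pseudo-expectation if $\tilde E[(1-y_u^2)p^2]\ge0$ for all $u$ and all $p$ of degree at most $r-1$.

The forms we use reward the linear part of a function on the sphere and penalize the rest. Forms of this kind give the integrality gaps of [AMMN06] and [KO09]. The use of higher moments to bound related instances within the hierarchy goes back to [BBH+12] and [OZ13].

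Fix $r_0$ and $N\ge2$. By Carathéodory's theorem, there is a finite set $U$ of unit vectors in $\mathbb R^N$, with positive probability weights, that reproduces the spherical average of every polynomial of degree at most $2r_0$. Write $E_u$ for the weighted average over $U$. For $j\le r_0$ and $\xi\in\mathbb R^N$,
$$E_u[(u\cdot\xi)^{2j}]=\kappa_j\Big(\frac{|\xi|^2}N\Big)^j,\qquad \kappa_j=\frac{(2j-1)!!\,N^j}{N(N+2)\cdots(N+2j-2)}. \tag{3}$$
For $y\in\mathbb R^U$, define
$$\xi=N\,E_u[y_uu],\qquad \ell_u=u\cdot\xi,\qquad e_u=y_u-\ell_u,\qquad S=|\xi|^2/N .$$
Then $E_u[y_u\ell_u]=E_u[\ell_u^2]=S$, and hence $S+E_u[e_u^2]=E_u[y_u^2]$. For $K>0$, let
$$Q_{N,K}(y)=S-K\,E_u[e_u^2].$$
Every box pseudo-expectation gives this form a value of at most $1$. The Gram matrix of $U$ gives it the value $1$, since $y_u=u\cdot g$ yields $\xi=g$ and $e_u=0$.

**Lemma 4.2** *For every $r_0$ and $\eta>0$ there are $N$ and $K$ such that, for all $r\le r_0$, every box pseudo-expectation of level $r$ satisfies $\tilde E[Q_{N,K}]\le1/\Lambda_r+\eta$.*

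**Proof:** We may assume that $\tilde E[Q_{N,K}]\ge0$. Then $E_u\tilde E[e_u^2]\le1/K$.

Consider the seminorm $\|p\|=\tilde E[p^2]^{1/2}$ on polynomials of degree at most $r$. The box constraints say that $\|y_up\|\le\|p\|$ when $\deg p\le r-1$. Any monomial of degree at most $2r-1$ is a product $mm'$ of monomials with $\deg m\le r-1$ and $\deg m'\le r$. By Cauchy–Schwarz,
$$|\tilde E[e_umm']|\le\|e_um\|\,\|m'\|\le\|e_u\|.$$
If $\deg f\le2r$, then $f(y)-f(\ell)=\sum_ue_uf_u(y)$ with $\deg f_u\le2r-1$. Therefore
$$\tilde E[f(y)]=\tilde E[f(\ell)]+O(K^{-1/2}), \tag{4}$$
where the constant depends only on $f$ and the weighted set $U$.

For $j\le r$, let $a_j=E_u\tilde E[y_u^{2j}]\in[0,1]$. By (3) and (4), $a_j=\kappa_j\tilde E[S^j]+O(K^{-1/2})$. Moreover, $\kappa_j\to(2j-1)!!$ as $N\to\infty$. Given $\delta>0$, we can thus choose first $N$ and then $K$ so that
$$\big|a_j-(2j-1)!!\,\tilde E[S^j]\big|\le\delta\qquad\text{for all } j\le r\le r_0.$$

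The box constraints give $\tilde E[P(\lambda_ry_u)]\ge0$. Averaging over $u$ and using the last estimate, we get
$$\tilde E[H(\Lambda_rS)]\ge-C\delta,$$
where $C$ depends only on $r_0$.

By Lemma 4.1, the polynomial $(1-\tau)/2-H(\tau)$ is nonnegative on $[0,\infty)$. By the classical description of such polynomials, it equals $\sigma_0(\tau)+\tau\sigma_1(\tau)$, where $\sigma_0$ and $\sigma_1$ are sums of squares and both terms have degree at most $r$. As $S$ is a sum of squares of linear forms, substituting $\tau=\Lambda_rS$ gives a sum of squares of polynomials of degree at most $r$. Hence
$$\tfrac12\big(1-\Lambda_r\tilde E[S]\big)\ge\tilde E[H(\Lambda_rS)]\ge-C\delta .$$
Thus $\tilde E[Q_{N,K}]\le\tilde E[S]\le(1+2C\delta)/\Lambda_r$, and it remains to take $\delta$ small. ∎

**Proof of Theorem 2.2(ii):** Introduce Boolean variables $x_{u,1},\dots,x_{u,R}$ for each $u\in U$, and substitute $y_u=\frac1R\sum_ax_{u,a}$ in $Q_{N,K}$. The diagonal coefficients of the resulting form sum to $\mathrm{tr}(Q_{N,K})/R$. Delete them, and call the remaining form $Q$.

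Assigning the vector $u$ to every $x_{u,a}$ gives $Q$ the value $1-\mathrm{tr}(Q_{N,K})/R$. On the other hand, modulo the Boolean identities,
$$1-y_u^2=\frac1{2R^2}\sum_{a,b}(x_{u,a}-x_{u,b})^2. \tag{5}$$
So a Boolean pseudo-expectation in $x$ induces a box pseudo-expectation of the same level in $y$. By Lemma 4.2,
$$\mathrm{val}_r(Q)\le1/\Lambda_r+\eta'-\mathrm{tr}(Q_{N,K})/R\qquad\text{for all } r\le r_0,$$
where $\eta'>0$ can be made arbitrarily small by the choice of $N$ and $K$. Now take $R$ large. ∎

## 5 MAX CUT

For a graph with nonnegative edge weights, not all zero, let $A_r$ be the value of the level $r$ relaxation of MAX CUT, divided by the total weight. The number $A=A_1$ is the parameter in terms of which [Zwi99] measures the performance of outward rotations. The rounding was improved in [FL06] and [CW04], and the worst maximum cut for each $A$ was determined in [OW08].

When $A=\frac12+\varepsilon$, the maximum cut may contain only a fraction $\frac12+O(\varepsilon/\log(1/\varepsilon))$ of the weight [KO09]. The curve giving the worst maximum cut as a function of $A$ therefore has slope $0$ at $A=\frac12$. We show that the corresponding curve for level $r$ has slope exactly $1/\Lambda_r$.

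**Theorem 5.1** *(i) Every weighted graph satisfies $A_r-\frac12\ge(A-\frac12)/\Lambda_r$.*

*(ii) For every $r_0$ and $\eta>0$, and every sufficiently small $\varepsilon>0$, there is a weighted graph with $A=\frac12+\varepsilon$ and $A_r-\frac12\le(1+\eta)\varepsilon/\Lambda_r$ for all $r\le r_0$.*

**Proof:** The fraction of the weight that is cut, minus $\frac12$, is a quadratic form with zero diagonal. This gives (i).

For (ii), take a form $Q$ in $n$ variables from Theorem 2.2(ii), with $\eta/2$ in place of $\eta$. Scale it so that $|Q_{ij}|\le1$. The graph has $n'=2nR$ vertices $(i,\sigma,a)$, where $1\le i\le n$, $\sigma=\pm1$ and $1\le a\le R$. Distinct vertices $(i,\sigma,a)$ and $(j,\sigma',b)$ are joined by an edge of weight $1-t\sigma\sigma'Q_{ij}$, where $t\in[0,1]$ is a parameter. The total weight is $\binom{n'}2$.

Let $z_i=\frac1{2R}\sum_{\sigma,a}\sigma x_{i,\sigma,a}$, and let $\bar x$ be the average of all the variables. The fraction of the weight cut by $x$ is
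$$\frac12+\frac{1-n'\bar x^2+tn'Q(z)/n^2}{2(n'-1)} .$$

Choose one pair $(\sigma_i,a_i)$ for each $i$, independently and uniformly. Since $Q$ has zero diagonal, $Q(z)$ is the average of $Q$ at the points $(\sigma_ix_{i,\sigma_i,a_i})_i$. So every Boolean pseudo-expectation of level $r$ has $\tilde E[Q(z)]\le\mathrm{val}_r(Q)$, as well as $\tilde E[\bar x^2]\ge0$. Both bounds are attained by substituting $x_{i,\sigma,a}=\sigma x_i$ in an optimal pseudo-expectation for $Q$. Hence
$$A_r-\frac12=\frac{1+tn'\,\mathrm{val}_r(Q)/n^2}{2(n'-1)} .$$

Let $\varepsilon<\mathrm{val}_1(Q)/(2n^2)$. For all large $R$, some $t\in[0,1]$ gives $A=\frac12+\varepsilon$. For this $t$,
$$A_r-\frac12\le\varepsilon\,\frac{\mathrm{val}_r(Q)}{\mathrm{val}_1(Q)}+\frac1{2(n'-1)},$$
and the claim follows when $R$ is large enough. ∎

## 6 Low-dimensional solutions

The dimension of the vectors in Section 4 tends to infinity. For the second level we can find the critical angle in each fixed dimension.

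**Theorem 6.1** *Let $N\ge2$. Outward rotation by $\gamma$ takes every finite family of unit vectors in $\mathbb R^N$ into $\mathcal E_2$ if and only if*
$$\cos^2\gamma\le\min\Big\{\frac35,\ \frac{N+2}{3N}\Big\}.$$

**Proof:** Suppose that $c=\cos^2\gamma$ satisfies the bound. Since $(Nc)^2\le N(N+2)c/3$, there is a rotationally invariant random vector $\zeta\in\mathbb R^N$ with $E|\zeta|^2=Nc$ and $E|\zeta|^4=N(N+2)c/3$. For all vectors $a$ and $b$,
$$E[(a\cdot\zeta)(b\cdot\zeta)]=c\,(a\cdot b),\qquad E[(a\cdot\zeta)^2(b\cdot\zeta)^2]=\tfrac c3\big(|a|^2|b|^2+2(a\cdot b)^2\big).$$
Repeat the proof of Theorem 2.1(i) with $y_i=v_i\cdot\zeta$. The term of (2) with $T=\emptyset$ is a square. For the terms with $|T|=1$ and $|T|=2$ we have
$$E[(1-y_i^2)(\alpha+b\cdot\zeta)^2]=\alpha^2(1-c)+\tfrac{2c}3\big(|b|^2-(b\cdot v_i)^2\big)\ge0,$$
$$E[(1-y_i^2)(1-y_j^2)]\ge1-2c+\tfrac c3\ge0 .$$

Conversely, use the Boolean form of Section 4 with $r_0=2$ and with $N$ fixed. Its vectors lie in $\mathbb R^N$, and their value tends to $1$ as $R\to\infty$. It therefore suffices to bound $c'=\tilde E[S]$ by the stated minimum plus $o(1)$, for Boolean pseudo-expectations of level $2$ with $\tilde E[Q_{N,K}]\ge0$. Here $o(1)$ refers to $K\to\infty$ and is uniform in $R$.

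Put $M=\frac N{N+2}\tilde E[S^2]$, so that $M\ge\frac N{N+2}c'^2$. Averaging $\tilde E[(1-y_u^2)y_u^2]\ge0$ over $u$, and using (3) and (4), gives $3M\le c'+o(1)$. Thus $c'\le\frac{N+2}{3N}+o(1)$, which settles the case $N\ge3$.

For $N=2$, let $U$ be the regular octagon, and let $u'$ be $u$ turned by $\pi/2$. By (5), $\tilde E[(1-y_u^2)(1-y_{u'}^2)]\ge0$. Since $E_u[\ell_u^2\ell_{u'}^2]=S^2/2$, this gives $1-2c'+M\ge-o(1)$. Together with $3M\le c'+o(1)$, it yields $c'\le\frac35+o(1)$. ∎

## 7 Ellipsoid and operator norm constraints

### 7.1 Background

In this section $Q$ is an arbitrary quadratic form on $\mathbb R^n$. Its diagonal need not vanish.

Nemirovski, Roos and Terlaky [NRT99] consider maximizing $Q(x)$ subject to $x^TC_jx\le1$ for $1\le j\le m$, where the $C_j$ are positive semidefinite. The basic relaxation maximizes $\sum Q_{ij}Y_{ij}$ over $Y\succeq0$ with $\mathrm{tr}(C_jY)\le1$ for all $j$. They show that its worst-case gap is $\Theta(\log m)$.

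The hierarchy for this problem has two standard versions. The *Schmüdgen* version maximizes $\tilde E[Q]$ over pseudo-expectations of level $r$ that satisfy
$$\tilde E\Big[p^2\prod_{j\in T}(1-x^TC_jx)\Big]\ge0\qquad\text{whenever } |T|+\deg p\le r .$$
The weaker *Putinar* version imposes this only for $|T|\le1$.

Nemirovski [Nem07] considers operator norm constraints. Let $C(x)=\sum_ix_iC_i$, where the $C_i$ are now arbitrary symmetric matrices, and require that $\|C(x)\|\le1$. Several such constraints can be combined into one by using diagonal blocks. The basic relaxation requires $Y\succeq0$ and $\sum Y_{ij}C_iC_j\preceq I$. Level $r$ of the hierarchy of [HL06], applied to $I-C(x)^2\succeq0$, requires
$$\tilde E\big[\,|p|^2-|C(x)p|^2\,\big]\ge0$$
for all vectors $p$ of polynomials of degree at most $r-1$. We call this the *matrix* hierarchy.

In all three hierarchies, level $1$ is the basic relaxation.

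### 7.2 New results

For the matrix hierarchy we need one more estimate. It uses the standard splitting of a Gaussian into creation and annihilation operators.

**Lemma 7.1** *Let $B(g)=\sum_ag_aB_a$, where $g$ is a standard Gaussian vector and the $B_a$ are symmetric matrices with $\sum_aB_a^2\preceq I$. Then every vector $p$ of polynomials of degree at most $r-1$ satisfies*
$$E|B(g)p(g)|^2\le\Lambda_r\,E|p(g)|^2 .$$

**Proof:** Norms and adjoints are taken in Gaussian $L^2$. Let $\mathcal H_k$ be the space of vectors whose entries are combinations of multivariate Hermite polynomials of total degree $k$. Multiplication by $g_a$ equals $\partial_a+\partial_a^*$. So multiplication by $B(g)$ equals $L+L^*$, where $L=\sum_aB_a\partial_a$ maps $\mathcal H_k$ to $\mathcal H_{k-1}$.

The block row $(B_1,B_2,\dots)$ has norm at most $1$. Hence, for $f\in\mathcal H_k$,
$$\|Lf\|^2\le\sum_a\|\partial_af\|^2=k\|f\|^2.$$
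Write $p=\sum_kp_k$ with $p_k\in\mathcal H_k$. The component of $B(g)p$ in $\mathcal H_k$ has norm at most $\sqrt k\,\|p_{k-1}\|+\sqrt{k+1}\,\|p_{k+1}\|$, and it vanishes for $k>r$. These bounds are the entries of $J_r$ applied to the vector $(\|p_0\|,\dots,\|p_{r-1}\|,0)$. As $\|J_r\|=\lambda_r$, the claim follows. ∎

**Theorem 7.2** *In each of the Putinar, Schmüdgen and matrix hierarchies, the value of level $r$ is at least $1/\Lambda_r$ times the value of the basic relaxation. In each of them, and for every $r$, the constant $1/\Lambda_r$ is the largest one valid for all instances.*

**Proof:** Let $Y$ be feasible for the basic relaxation, and let $\tilde E$ be the expectation with respect to $x=Y^{1/2}g/\lambda_r$. Then $\tilde E[Q]=\sum Q_{ij}Y_{ij}/\Lambda_r$.

For ellipsoids, the matrices $B_j=Y^{1/2}C_jY^{1/2}$ are positive semidefinite and have trace at most $1$. Theorem 3.2 gives all the Schmüdgen constraints, and hence also the Putinar constraints.

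For the operator norm, the matrices $B_a=\sum_i(Y^{1/2})_{ia}C_i$ satisfy $\sum_aB_a^2=\sum Y_{ij}C_iC_j\preceq I$, and $C(x)=B(g)/\lambda_r$. Lemma 7.1 gives the constraints of level $r$.

For optimality, maximize $Q_{N,K}$ subject to $y_u^2\le1$ for all $u\in U$. This is an ellipsoid problem. It is also an operator norm problem, with $C(y)=\mathrm{diag}(y)$. Its basic relaxation has value $1$. In all three hierarchies, every feasible functional is a box pseudo-expectation, so Lemma 4.2 bounds the value of level $r$ by $1/\Lambda_r+\eta$. ∎

## 8 Concluding remarks

We have found the exact angle at which outward rotation takes every solution of the basic relaxation into level $r$ of the Lasserre hierarchy. The resulting constant $\lambda_r^2$ is the same for Boolean, ellipsoid and operator norm constraints. In particular, allowing products of ellipsoid constraints does not increase the worst-case gain of any level.

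Three questions remain open. First, Theorem 5.1 determines the smallest possible $A_r$ only to first order at $A=\frac12$, and we do not know the whole curve, even for $r=2$. Second, we do not know the critical angle in a fixed dimension for $r\ge3$. The planar case of Theorem 6.1 shows that products of constraints can be decisive there. Third, all our objectives are quadratic. Are any two sufficiently high fixed levels within a constant factor of each other on every multilinear cubic form?
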